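\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,bm}
\usepackage{times}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Linearly Solvable Flux Control on the Two-Torus:\\
How Far the Level Sets of the Cost Can Be from Ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In ergodic Stochastic Optimal Control (SOC) a curvature-free vector potential puts a price on each turn around a non-contractible cycle. We ask what shapes the level sets of the optimal cost, as a function of these prices, can take when the noise and control metrics are proportional and all fields are smooth and stationary. On the two-torus, whatever the force, metric and potential, a level set that fits in a coordinate square of side $2w$ (in the natural unit of cost) is an ellipse up to a factor $1+w/4$. For locally gradient forces we find the best possible factor for every $w$. It is at most $1+w^2/48$ and is approached in an egg-carton landscape. On the three-torus there is no such restriction: every convex body is a limit of sublevel sets.
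\end{abstract}

\maketitle

Chernyak, Chertkov, Bierkens and Kappen \cite{CCBK,BCCK} added a vector potential to the cost of Stochastic Optimal Control (SOC) and showed that this makes it possible to optimize over fluxes, i.e., over the rates of winding around non-contractible cycles \cite{CCMT}. When the cost of control is measured in the metric of the noise, the problem becomes linear. Their example, a particle on a circle, has a single flux. With two fluxes the optimal cost also has a shape, which describes how one flux trades against the other. One might expect that a suitable landscape can produce any convex shape.

In this Letter we show that on the two-torus it cannot. For the linearly solvable problem we obtain (i) a bound, independent of all the fields, on the distance from a level set of the optimal cost to an ellipse, (ii) resulting lower bounds on the cost in one direction in terms of the cost in others, and (iii) examples showing that bound (i) is the best possible for locally gradient forces, has the right order for general forces, and has no analogue on the three-torus.

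Smoothness and strict convexity of these level sets are known in every dimension \cite{Pin}, but they do not keep the shape at any fixed distance from a polygon. Without noise, all symmetric rational polygons do occur on the two-torus, for $C^{1,\alpha}$ media \cite{JTY}. Closest in spirit to our result are the theorems that planar high-contrast conductors, unlike three-dimensional ones, have local homogenized limits \cite{BC} and a regular expansion of the first Bloch eigenvalue \cite{BV}. Those are asymptotic statements under hypotheses on the coefficients. Our main tool is the theorem of Kenyon, Okounkov and Sheffield on spectral curves of dimer models \cite{KOS,KO}, carried over to planar graph Laplacians by Kenyon \cite{Ken} and Sun \cite{Sun}. It leads to a Monge--Amp\`ere equation with a point singularity, for which J\"orgens' classification of solutions on the punctured plane \cite{Jor} suggests an ellipse in the limit of small size. The uniform bounds, their sharp form, and the rotation argument that proves them are, to our knowledge, new.

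Let ${\cal M}=\mathbb{R}^m/\mathbb{Z}^m$ carry a noise metric $g$, a control metric $h$, a force $f$ and a potential $V$, all smooth and time independent, and let $\kappa>0$. Under a control field $u$ the particle diffuses with generator $\kappa\Delta_g+(f+u)\cdot\nabla$. Its stationary density $\rho$, current $J$ and flux $j\in\mathbb{R}^m$ obey
\beq
J=(f+u)\rho-\kappa\nabla\rho,\quad {\rm div}\,J=0,\quad j=\int_{\cal M}J .
\eeq
The least cost of a flux, and the best profit when turns are rewarded at prices $p\in\mathbb{R}^m$, are
\begin{eqnarray}
C(j)&\doteq&\min_{u\ {\rm with\ flux}\ j}\int_{\cal M}\rho\left(\tfrac12h_{ik}u^iu^k+V\right),\\
\Lambda(p)&\doteq&\max_j\,\bigl(p\cdot j-C(j)\bigr).
\end{eqnarray}
Thus $-\Lambda(p)$ is the optimal cost per unit time for the vector potential $A=-p$. Except in one remark we assume $g=2\kappa qh$ with a constant $q$, and choose the unit of cost so that $q=1$. Then $\Lambda$ is a principal eigenvalue \cite{CCBK,BCCK}:
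\begin{eqnarray}
&&{\cal L}\Psi\doteq(\kappa\Delta_g+f\cdot\nabla-V)\Psi=\Lambda(p)\Psi,\label{eig}\\
&&\Psi>0,\quad \Psi(x+k)=e^{p\cdot k}\Psi(x),\quad k\in\mathbb{Z}^m.\label{floq}
\end{eqnarray}

We use the following standard facts \cite{Pin}. The function $\Lambda$ is smooth, strictly convex and superlinear, and $C$ is its Legendre transform. Every test function obeying Eq.~(\ref{floq}) gives
\beq
\inf({\cal L}\Psi/\Psi)\le\Lambda(p)\le\sup({\cal L}\Psi/\Psi).\label{test}
\eeq
Conjugating ${\cal L}$ by its eigenfunction at $p=0$ removes $V$, adds a gradient to $f$, and shifts $\Lambda$ by a constant. If $f$ is locally a gradient, ${\cal L}$ is conjugate to a Schr\"odinger operator, so $\Lambda$ has a center of symmetry.

Our object is the convex body
\beq
K\doteq\{p:\Lambda(p)\le E\},\qquad E>\min\Lambda .
\eeq
For $m=2$, let $d(K)$ be the least $d$ such that $p_0+B\subset K\subset p_0+dB$ for some point $p_0$ and some ellipse $B$ centered at the origin. Convexity alone gives $d\le2$, and $d\le\sqrt2$ for centrally symmetric bodies \cite{John}. Define
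\begin{eqnarray}
\Theta_4(t)&\doteq&\frac{2\sqrt2}{t}\arsinh\frac{\sinh(t/2)}{\sqrt2},\label{T4}\\
\Theta_3(t)&\doteq&\frac2t\ln\frac{e^t+\sqrt{e^{2t}+8e^{t/2}}}{4}.\label{T3}
\end{eqnarray}
These functions increase from $1$ at $t=0$ to the limits $\sqrt2$ and $2$, respectively. The main result is as follows.

(I) {\em Let $m=2$, and let $K$ be contained in a translate of $[-w,w]^2$. Then}
\beq
d(K)\le\Theta_3(2w/\sqrt3)\le1+w/4.\label{main3}
\eeq
{\em If $K$ is centrally symmetric, in particular if $f$ is locally a gradient, then}
\beq
d(K)\le\Theta_4(w)\le1+w^2/48.\label{main4}
\eeq
{\em For every $w>0$ the constant $\Theta_4(w)$ is the best possible, even for the flat metric, $V=0$ and gradient forces.}

We deduce (I) from a more flexible inequality. Give the plane of fluxes any Euclidean structure in which $\mathbb{Z}^2$ has a cell of unit area, and give the plane of prices the dual structure. Let $\ell$ be the length of a shortest nonzero vector of $\mathbb{Z}^2$. For any point $p_0$, let $H(e)\doteq\max_{p\in K}(p-p_0)\cdot e$ be the support function. Put $\gamma_4=1$ and $\gamma_3=2/\sqrt3$.

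(II) {\em Let $m=2$, $n\in\{3,4\}$ and $r>0$. If there are distinct unit vectors $a_1,b_1,\dots,a_n,b_n$, in cyclic order, with $H(a_k)\ge R$ and $H(b_k)\le r$ for all $k$, then}
\beq
R\le r\,\Theta_n(\gamma_nr/\ell).\label{alt}
\eeq
{\em Neither $\Theta_3$ nor $\Theta_4$ can be lowered at any value of its argument.}

The proof of Eq.~(\ref{alt}) starts by replacing the diffusion with a walk on a planar graph. By uniformization, there are coordinates with the same periods in which $g$ is a positive function times a constant metric. By Eq.~(\ref{test}), multiplying ${\cal L}-E$ by a positive periodic function does not change the sign of its principal eigenvalue. Hence $K=\{\lambda\le0\}$, where $\lambda(p)$ is the principal eigenvalue of an operator with constant second-order part, and $\min\lambda<0$. Selling's reduction of positive binary quadratic forms \cite{Sel} writes this operator as
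\beq
\sum_{k=1}^3\alpha_k(v_k\cdot\nabla)^2+\sum_{k=1}^2\beta_k(x)\,v_k\cdot\nabla+c(x).
\eeq
Here $v_1,v_2$ is a basis of $\mathbb{Z}^2$, $v_3=-v_1-v_2$, and the constants satisfy $\alpha_1,\alpha_2>0$, $\alpha_3\ge0$.

Replace the derivatives by centered differences with steps $\pm v_k/N$. For large $N$ the resulting operator ${\cal L}_N$ has positive jump rates on the edges of a triangular grid (a square grid if $\alpha_3=0$), which is a planar graph. Its Perron eigenvalue $\lambda_N(p)$ is convex in $p$. The matrix version of Eq.~(\ref{test}), applied to the smooth eigenfunction, gives $\lambda_N(p)\to\lambda(p)$. Therefore $K_N\doteq\{\lambda_N\le0\}$ tends to $K$ in the Hausdorff metric.

Let ${\cal L}_N(z)$ be the finite matrix of ${\cal L}_N$ on functions with Floquet multipliers $z=(z_1,z_2)$, and let $P(z)\doteq\det(-{\cal L}_N(z))$. The Ronkin function and the surface tension of this Laurent polynomial are
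\begin{eqnarray}
F(p)&\doteq&\int_{[0,2\pi]^2}\frac{d\phi}{4\pi^2}\ln\left|P(e^{p_1+i\phi_1},e^{p_2+i\phi_2})\right|,\\
\sigma(s)&\doteq&\sup_p\,\bigl(p\cdot s-F(p)\bigr).
\end{eqnarray}
Both are convex. The function $\sigma$ is finite exactly on the Newton polygon $Q$ of $P$, and is continuous there. The function $F$ is affine near $p$ only if $P$ has no zero on the torus $|z_i|=e^{p_i}$ \cite{PR}. We need three further properties of $\sigma$.

First, the singularity of $\sigma$ at the origin encodes $K_N$. If $\lambda_N(p)<0$, the Perron--Frobenius theorem shows that all eigenvalues of $-{\cal L}_N(z)$ on the torus over $p$ have positive real part. So $\ln P$ has a holomorphic branch over the interior of $K_N$, and $F$ is constant, hence minimal, on $K_N$. If the convex set of minimizers were larger, its interior would contain a point $p\in\partial K_N$. This is impossible, since $P(e^{p_1},e^{p_2})=0$ there. Thus $K_N$ is the subdifferential of $\sigma$ at $0$, i.e.,
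\beq
\sigma(s)=\sigma(0)+\max_{p\in K_N}p\cdot s+o(|s|).\label{cone}
\eeq

Second, $\sigma$ solves a universal equation. Conjugate ${\cal L}_N$ by its positive null function for some $p\in\partial K_N$ (a Doob transform, used for massive Laplacians in \cite{Rey}). This rescales $z_1,z_2$ by positive constants and turns $-{\cal L}_N$ into the Laplacian of a directed weighted graph on the torus. By \cite[Prop.~3.1]{Sun}, its determinant is the characteristic polynomial of a periodic planar bipartite dimer model with nonnegative weights. Such a polynomial defines a Harnack curve, and we use this theorem in the following form (\cite[Sec.~5]{KOS}, \cite{KO,MR}): $F$ is $C^1$, and near every point where $\nabla F\notin\mathbb{Z}^2$ it is smooth with $\det\nabla^2F=\pi^{-2}$. Near such points $\nabla F$ is a local diffeomorphism into $Q$. It follows that $\sigma$ is smooth on ${\rm int}\,Q\setminus\mathbb{Z}^2$, and
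\begin{eqnarray}
&&\det\nabla^2\sigma=\pi^2\ \mbox{ on }\ {\rm int}\,Q\setminus\mathbb{Z}^2,\label{MA}\\
&&\sigma\mbox{ has no subgradient on }\partial Q\setminus\mathbb{Z}^2.\label{edge}
\end{eqnarray}

Third, $Q$ is large. For $k=1,2$ the exponent $\pm Nv_k$ arises from a single term of the determinant, the one in which every site steps by $\pm v_k/N$. So $Q$ contains any given disc once $N$ is large.

We will compare $\sigma$ with the surface tensions of the two simplest walks, whose polynomials are
\begin{eqnarray}
P_4&=&c-z_1-z_1^{-1}-z_2-z_2^{-1},\quad c>4,\\
P_3&=&c-z_1-z_2-(z_1z_2)^{-1},\quad c>3.
\end{eqnarray}
These walks are also planar, so Eqs.~(\ref{cone}--\ref{edge}) apply to them. The only lattice points of their Newton polygons are the origin and the $n$ vertices. An area-preserving linear map makes the polygon regular, with circumradius $\sqrt{\gamma_n}$, and makes the surface tension invariant under rotation by $2\pi/n$. The body in Eq.~(\ref{cone}) becomes $O_n/\sqrt{\gamma_n}$, where
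\beq
O_n\doteq\Bigl\{p:\ \sum_{k=1}^ne^{p\cdot e_k}\le c\Bigr\}\label{On}
\eeq
and $e_k$ is the unit vector at angle $2\pi k/n$.

On a circle $p=\varrho(\cos\phi,\sin\phi)$, the sum in Eq.~(\ref{On}) increases with $y=\cos n\phi$. Indeed, the numbers $x_k=\cos(\phi-2\pi k/n)$ are the roots of the Chebyshev equation $T_n(x)=y$. The $y$-derivative of the sum is therefore $\sum_k\varrho e^{\varrho x_k}/T_n'(x_k)$, a positive multiple of a divided difference of $e^{\varrho x}$. So the inradius $t$ of $O_n$ is attained along the $e_k$, and its circumradius $t'$ along their bisectors. This gives $\cosh t+1=2\cosh(t'/\sqrt2)$ for $n=4$, and $e^t+2e^{-t/2}=e^{-t'}+2e^{t'/2}$ for $n=3$. In both cases the solution is $t'=t\,\Theta_n(t)$, and every $t>0$ occurs. Note also that
\begin{eqnarray}
(t\Theta_4)'&=&\left(1-\tfrac12\tanh^2(t/2)\right)^{-1/2}\le1+t^2/16,\nonumber\\
(t\Theta_3)'&=&\tfrac12+\tfrac32\bigl(1+8e^{-3t/2}\bigr)^{-1/2}\le1+\sqrt3\,t/4.\nonumber
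\end{eqnarray}
The first estimate follows from $\sinh^{-2}x\ge x^{-2}-1/3$, and the second from maximizing one more derivative. Both derivatives increase, which gives the monotonicity of $\Theta_n$. Integrating gives the right-hand inequalities in Eqs.~(\ref{main3},\ref{main4}).

Suppose now that Eq.~(\ref{alt}) fails. Choose $\ell'<\ell$ and $r'>r$ such that $R'\doteq r'\Theta_n(\gamma_nr'/\ell')<R$. Fix $N$ so large that the support function of $K_N-p_0$ exceeds $R'$ at every $a_k$ and is below $r'$ at every $b_k$, and that ${\rm int}\,Q$ contains the disc $|s|\le\ell'$. The origin is the only lattice point in this disc. Subtract $\sigma(0)+p_0\cdot s$ from $\sigma$.

Take the model with $t=\gamma_nr'/\ell'$, and normalize its surface tension $\sigma_{\rm mod}$ to vanish at $0$. Replace it by $\mu^2\sigma_{\rm mod}(s/\mu)$ with $\mu=\ell'/\sqrt{\gamma_n}$, and then rotate it through an angle $\theta$. Both operations preserve the Monge--Amp\`ere equation. We obtain a function $\sigma_\theta$ on a regular $n$-gon $Q_\theta$ inscribed in our disc, whose slopes at the origin lie in $[r',R']$ in all directions. Consider
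\beq
D_\theta\doteq\sigma-\sigma_\theta\quad\mbox{on }Q_\theta,\qquad D_\theta(0)=0 .
\eeq
By Eq.~(\ref{cone}) there is an $\epsilon>0$, independent of $\theta$, such that $D_\theta>0$ on the segments $(0,\epsilon]a_k$ and $D_\theta<0$ on the segments $(0,\epsilon]b_k$. Subtracting the two Monge--Amp\`ere equations gives
\beq
{\rm cof}(\nabla^2\sigma+\nabla^2\sigma_\theta)^{ik}\,\partial_i\partial_kD_\theta=0
\eeq
on ${\rm int}\,Q_\theta\setminus\{0\}$. The cofactor matrix is positive definite, so $D_\theta$ obeys the strong maximum and minimum principles there. Let $U_k(\theta)$ be the component of $\{s\in Q_\theta:D_\theta>0\}$ that contains $(0,\epsilon]a_k$.

These $n$ components are distinct. Otherwise a simple polygonal path in $\{D_\theta>0\}$ joins two of the positive segments. Together with parts of those segments it forms a Jordan curve through $0$ on which $D_\theta\ge0$. Near $0$, one of the two sectors between the segments lies inside the curve, and it contains a direction $b_i$. So $D_\theta$ has a negative minimum inside the curve, which the minimum principle forbids.

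Each component contains a vertex of $Q_\theta$. Indeed, $D_\theta$ attains its supremum over $U_k(\theta)$ on a compact subset of $U_k(\theta)$. If this subset missed $\partial Q_\theta$, the strong maximum principle would make it open in the plane, which is absurd. So there is a maximizer $s\in\partial Q_\theta$, and for nearby $s'\in Q_\theta$
\beq
\sigma_\theta(s')-\sigma_\theta(s)\ge\sigma(s')-\sigma(s)\ge\nabla\sigma(s)\cdot(s'-s).
\eeq
Thus the convex function $\sigma_\theta$ has a subgradient at $s$, and by Eq.~(\ref{edge}) $s$ is a vertex. There are $n$ components and $n$ vertices, so each component contains exactly one.

Now let the polygon turn, and follow one vertex $s(\theta)$ continuously. It lies in $U_{k(\theta)}(\theta)$ for a unique index $k(\theta)$, and this index is locally constant. To see this, join $\epsilon a_k$ to $s(\theta)$ by a path on which $D_\theta>0$, and rotate the path through a small angle $\alpha$. The values of $\sigma_{\theta+\alpha}$ on the new path equal those of $\sigma_\theta$ on the old one, and $\sigma$ is uniformly continuous on the disc. So $D_{\theta+\alpha}>0$ on the new path, and also on the short arc from its starting point to $\epsilon a_k$. Hence $k(2\pi/n)=k(0)$. But $D_{2\pi/n}=D_0$, so two different vertices, $s(0)$ and $s(2\pi/n)$, lie in the same component. This contradiction proves Eq.~(\ref{alt}).

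To pass from (II) to (I) we need a Euclidean structure and a center for which $H$ oscillates often enough. For symmetric bodies this kind of alternation goes back to Behrend \cite{Beh}; the following argument covers both cases. For $\zeta=\tau e^{2i\theta}\in\mathbb{C}$, let $S_\zeta$ stretch the plane by $e^\tau$ along the direction $\theta$ and by $e^{-\tau}$ across it. Let $H_\zeta(\phi)$ be the support function of $S_\zeta K$. It has a unique best uniform approximation by a trigonometric polynomial of degree at most two. The approximation depends continuously on the function, and its error, unless zero, takes its extreme values with alternating signs at no fewer than six points \cite{Che}. Write the second harmonic of the approximation as ${\rm Re}\,(c_2(\zeta)e^{-2i\phi})$.

As $\tau\to\infty$, the function $e^{-\tau}H_\zeta$ tends, uniformly in $\theta$ and $\phi$, to a first harmonic plus $\frac12W(\theta)|\cos(\phi-\theta)|$, where $W>0$ is the width of $K$. The best approximation of $|\cos\phi|$ is $\cos^2\phi+1/8$, because the error alternates eight times. So $e^{-\tau}c_2\to\frac14W(\theta)e^{2i\theta}$. Thus $c_2$ has winding number one on large circles, and it vanishes at some $\zeta$.

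Use the norm $|S_\zeta p|$ on prices, and absorb the first harmonic into the choice of $p_0$. Then either $K$ is a disc, or $H$ reaches its maximum $R$ and its minimum $r$ alternately, at least three times each. Here $r>0$, because the directions with $H\le0$ form at most one arc, and $R>0$. If $K$ is centrally symmetric, uniqueness makes the error $\pi$-periodic. The number of alternations is then a multiple of four, so each value is reached at least four times.

The body $K$ lies between the discs of radii $r$ and $R$ about $p_0$, so $d(K)\le R/r$. The inner disc fits in the square of side $2w$, so both standard generators of $\mathbb{Z}^2$ have length at most $w/r$. A shortest lattice vector spans area at least one with one of them, whence $r/\ell\le w$. Equation~(\ref{alt}) and the monotonicity of $\Theta_n$ now give Eqs.~(\ref{main3},\ref{main4}).

Before turning to sharpness we record four consequences, all for $m=2$. First, Eq.~(\ref{alt}) is a lower bound on the optimal cost $-\Lambda$. For $a>0$ define $r(a)$ by $\sinh(r/2)=\sqrt2\sinh(a/2)$, so that $r\Theta_4(r)=\sqrt2a$. For every gradient force, with $r=r(a)$,
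\beq
\min\{\Lambda(r,0),\Lambda(0,r)\}\le\max\{\Lambda(a,a),\Lambda(a,-a)\}.\label{four}
\eeq
Convexity gives this only for $r\le a$. To prove it, let $E$ be the right-hand side. Since $\Lambda$ is even, $K\supset[-a,a]^2$. If $(r,0)\notin K$, some unit vector $b=(b^1,b^2)$ satisfies $a(|b^1|+|b^2|)\le H(b)<rb^1$, where $p_0=0$. As $r<2a$, this vector lies strictly between the diagonals. If also $(0,r)\notin K$, we get four directions with $H<r$ that alternate with the diagonals, where $H\ge\sqrt2a$. This contradicts Eq.~(\ref{alt}) with $\ell=1$.

Second, suppose that $V=0$ and that the system is invariant under a quarter turn; the force need not be a gradient. Then for every $\nu>0$
\beq
\sinh\frac{C(2\nu,0)}{4\nu}\ge\sqrt2\,\sinh\frac{C(\nu,\nu)}{4\nu}.\label{bit}
\eeq
Indeed, put $p=\nabla C(\nu,\nu)$, $E=\Lambda(p)$ and $a=(p_1+p_2)/2$, so that $C(\nu,\nu)=2\nu a-E$. Symmetry gives $E>\min\Lambda=\Lambda(0)=0$. With $p_0=0$ we have $H=\sqrt2a$ on the diagonals, so $H\ge r(a)$ on the axes by Eq.~(\ref{alt}). Hence $C(2\nu,0)\ge C(\nu,\nu)+2\nu(r(a)-a)$. Since $r(a)-a$ increases and $a\ge C(\nu,\nu)/2\nu$, Eq.~(\ref{bit}) follows. Convexity only says that making all turns along one axis costs no less than sharing them between the two. Equation~(\ref{bit}) adds a surcharge that tends to $\ln2$ per turn when turns are expensive.

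Third, (I) and (II) hold for every smooth periodic operator of the form (\ref{eig}). So they also constrain the large deviations of winding numbers of an uncontrolled diffusion, whose scaled cumulant generating function is $\Lambda$ at $V=0$, and the growth exponents of positive solutions of planar periodic Schr\"odinger equations.

Fourth, Eq.~(\ref{main3}) is stable when the metrics are not proportional. Suppose only that $g\le2\kappa h\le\chi g$ for a constant $\chi\ge1$. The Bellman equation is then nonlinear:
\beq
\kappa\Delta_g\Xi+f\cdot\nabla\Xi+\tfrac12h^{-1}(d\Xi,d\Xi)-V=\Lambda(p),
\eeq
with $\Xi-p\cdot x$ periodic. Fix $p_*\in\partial K$. Let $\Xi_*$ be the solution at $p_*$, ${\cal L}_*$ the optimally controlled generator, and $\Lambda_*$ its principal eigenvalue. For $p=p_*+\xi$, the difference $\varphi=\Xi-\Xi_*$ solves ${\cal L}_*\varphi+\frac12h^{-1}(d\varphi,d\varphi)=\Lambda(p)-E$. The test functions $e^{\varphi/\chi}$ and $e^\varphi$ give $\chi\Lambda_*(\xi/\chi)\le\Lambda(p)-E\le\Lambda_*(\xi)$. So $K_*\subset K-p_*\subset\chi K_*$, where $K_*=\{\Lambda_*\le0\}$. Applying (I) to $K_*$ places $K$ between two homothetic, not necessarily concentric, ellipses of ratio $\chi\,\Theta_3(2w/\sqrt3)$.

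We now give three examples, all with a flat metric and $\kappa=1$. The first two realize the bodies $O_n$ as limits. These bodies give equality in Eq.~(\ref{alt}), and they satisfy
\beq
d(O_n)=\Theta_n(t).\label{dO}
\eeq
To check the lower bound, let $p_0+B\subset O_n\subset p_0+dB$, and let $\|\cdot\|$ be the norm with unit ball $B$. The mean of $\|e\|^2$ over a regular $n$-gon of unit vectors does not depend on its orientation; call it $\mu^2$. Averaging $\|p-p_0\|^2\le d^2$ over the $n$ outermost points of $O_n$ gives $d\ge t'\mu$. Averaging $p_0\cdot e_k+1/\|e_k\|\le t$ gives $t\ge1/\mu$. So $d\ge t'/t$.

The first example consists of two independent copies of the particle on a circle with a cosine force studied in \cite{CCBK}. Take $V=0$ and $f_i=-U'(x_i)$ with $U(x)=\beta\sin2\pi x$. Then $\Lambda(p)=\lambda(p_1)+\lambda(p_2)$, where $\lambda\ge0$ is the eigenvalue on the circle. Write the equation on the circle as $\psi_1'=e^U\psi_2$, $\psi_2'=\lambda e^{-U}\psi_1$. Its monodromy matrix has trace $2\cosh p$, and expansion in iterated integrals gives
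\beq
2\cosh p-2=\sum_{k\ge1}\frac{\pi_k}{k!^2}(Z\lambda)^k,\quad Z=\int_0^1\!e^U\int_0^1\!e^{-U}.
\eeq
Here $\pi_k$ is the probability that $k$ independent points with density $\propto e^U$ and $k$ with density $\propto e^{-U}$ alternate around the circle. Clearly $\pi_1=1$, so $0\le Z\lambda\le2\cosh p-2$. As $\beta\to\infty$ the two densities concentrate at different points, and $\pi_k\to0$ for $k\ge2$. Hence $Z\lambda\to2\cosh p-2$. For $E=\lambda(w)$ the body $K$ lies in $[-w,w]^2$ and tends to $O_4$ with $t=w$. With Eq.~(\ref{dO}), this proves sharpness in (I), and in (II) for $n=4$.

The second example is irreversible, and uses narrow wells as in the method of zero-range potentials. Let $\Gamma$ be the period lattice spanned by the three vectors $e_k$ of $O_3$. Take a smooth periodic one-form $\omega$ with integral $\beta$ along each segment $[0,e_k]$. Let $G(x,y)$ be the Green function on the plane of ${\cal L}_0=(\nabla+\omega)^2-M^2$, for large $M$. The heat kernel of $(\nabla+\omega)^2$ at time $\tau$ is at most $C'\tau^{-1}\exp(C'\tau-|x-y|^2/5\tau)$ \cite{Fri}. As $\tau\to0$, its ratio to the free kernel tends to $\exp\int_{[x,y]}\omega$ \cite{Mol}. Integrate against $e^{-M^2\tau}$, and let $G_0=e^{-M+o(M)}$ be the free Green function at unit distance. Sites with $|y|\ge\sqrt3$ contribute $O(e^{-3M/2})$ to the following sum, so as $M\to\infty$
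\beq
\Sigma(p)\doteq\sum_{y\in\Gamma\setminus0}\frac{G(0,y)}{G_0}\,e^{p\cdot y}\to2\sum_{k=1}^3\cosh(\beta+p\cdot e_k),\label{Sig}
\eeq
locally uniformly in $p$.

The function $\Psi_p(x)=\sum_{y\in\Gamma}G(x,y)e^{p\cdot y}$ obeys Eq.~(\ref{floq}) for $\Gamma$ and solves ${\cal L}_0\Psi_p=0$ off $\Gamma$. As $x\to0$ it equals $G(x,0)+G_0\Sigma(p)+o(1)$, where $G(x,0)\to\infty$. Fix $p_*\in\partial O_3$. Modify $\Psi_{p_*}$ within distance $\delta$ of $\Gamma$ to obtain a smooth positive function $\tilde\Psi$ with the same multipliers. The operator ${\cal L}={\cal L}_0-({\cal L}_0\tilde\Psi)/\tilde\Psi$ has the form (\ref{eig}), annihilates $\tilde\Psi$, and equals ${\cal L}_0$ outside these small discs.

Suppose that $\Sigma(p)<\Sigma(p_*)$. Then $\Psi_p/\Psi_{p_*}<1-\eta$ on some small circle about $0$, for some $\eta>0$. Once $\delta$ is small, the same ratio exceeds $1-\eta$ for $0<|x|\le2\delta$. Inside the circle, replace $\Psi_p$ by $\min(\Psi_p,(1-\eta)\tilde\Psi)$ for $|x|\ge\delta$ and by $(1-\eta)\tilde\Psi$ for $|x|\le\delta$, and extend by Eq.~(\ref{floq}). The result is a positive supersolution, so $\Lambda(p)\le0$. If $\Sigma(p)>\Sigma(p_*)$, the same construction with a maximum and $1+\eta$ gives $\Lambda(p)\ge0$.

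Let $\delta\to0$, then $M\to\infty$, and then $\beta\to\infty$. By Eq.~(\ref{Sig}) and strict convexity, $\{\Lambda\le0\}$ tends to $O_3$. This proves sharpness in (II) for $n=3$. In lattice coordinates $O_3$ fits in a square of side $2w=t+t'$, and $\Theta_3(t)=1+t/6+O(t^2)$. So for general forces $d-1$ can be of order $w$, and the symmetry assumption in Eq.~(\ref{main4}) cannot be dropped.

The third example adapts Hedlund's disjoint tubes \cite{Hed} and shows that the dimension matters.

(III) {\em On the flat three-torus with $V=0$, every convex body in $\mathbb{R}^3$, however small, is a Hausdorff limit of sets $K$. For bodies symmetric about the origin, gradient forces suffice.}

It is enough to treat a bounded intersection of finitely many slabs $\alpha_k\le p\cdot e_k\le\beta_k$ with nonempty interior, where the $e_k$ are now unit vectors with rational directions. In three dimensions there are disjoint closed straight loops with these directions. Surround them by round tubes with disjoint closures, whose cross sections have lowest Dirichlet eigenvalue $\mu_0$. In tube $k$ set $f=-(\alpha_k+\beta_k)e_k$ and $V=-\alpha_k\beta_k-\mu_0$, and extend both smoothly. Then add to $V$ a term $MV_1$, where $V_1$ is smooth, vanishes on the closed tubes, and is positive elsewhere. As $M\to\infty$,
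\beq
\Lambda(p)\to\max_k\,(p\cdot e_k-\alpha_k)(p\cdot e_k-\beta_k).\label{tubes}
\eeq
Indeed, the $k$th product is the principal Dirichlet eigenvalue of tube $k$, so it is a lower bound for $\Lambda(p)$. The periodic factors $\psi=e^{-p\cdot x}\Psi$, normalized in $L^2$, therefore have $\int(|\nabla\psi|^2+MV_1\psi^2)$ bounded. A subsequence converges to a nonzero, nonnegative Dirichlet eigenfunction on the union of the tubes, which proves Eq.~(\ref{tubes}). So $\{\Lambda\le0\}$ tends to the intersection of the slabs. For symmetric slabs we may take $f=0$. Removing $V$ by conjugation completes the proof of (III).

We have determined exactly how far from an ellipse a level set of given size can be, for linearly solvable flux control on the two-torus with a locally gradient force. For general forces Eq.~(\ref{alt}) is sharp, but we have not found the best form of Eq.~(\ref{main3}): the optimal slope of $d-1$ at $w=0$ lies between $1/6$ and $1/(3\sqrt3)$. It also remains open whether small level sets must approach ellipses when the two metrics are comparable but not proportional.

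\end{document}
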